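# Exact rate exponents in normal mean mixtures whose support has no limit point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran (1999) showed that the variance θ of a normal mean mixture cannot be estimated at the $\sqrt n$ rate when the mixing distribution has a known countable support with a limit point. We show that a limit point is not needed, and find when and by how much the rate then fails. Suppose that the known atoms are regularly spaced and grow like $\pm\sqrt{aj}$, that a fixed bounded interval carries at least half of the mass, and that θ ranges over a compact interval of positive numbers with upper endpoint $\theta_0$. The minimax risk is of order $n^{-1/2}$ if $\theta_0<a/(4\pi)$. Above this threshold it is $n^{-\omega/2+o(1)}$, where $\omega\in(0,1)$ is a harmonic measure depending only on $a/\theta_0$. One minimum distance estimator attains all these rates. We also locate the threshold for zero information when the log weights are asymptotically quadratic.

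*Key words and phrases.* Semiparametric mixture, structural parameter, information, minimax rate, harmonic measure.

## 1. Introduction

This paper asks how far the loss of information found by Ishwaran (1999) extends in his leading example, the normal mean mixture. His Theorem 3 assumes that the known support of the mixing distribution has a limit point, and concludes that the $\sqrt n$ rate fails. We replace the assumption by a sharp density threshold, and the conclusion by an exact exponent.

We observe $n$ independent copies of $X=Y+\sqrt\theta Z$, where $Z$ is standard normal and independent of $Y\sim G$. Write $P_{\theta,G}$ for the law of $X$ and $\varphi_\theta$ for the density of $\sqrt\theta Z$. The distribution $G$ has unknown weights on a known increasing sequence $\Lambda=\{y_j:j\in\mathbb Z\}$. An example suggests the critical size of Λ.

**Example (Square roots of the integers).** Let $\Lambda=\{\pm\sqrt{aj}:j\ge0\}$. For real ξ,

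$$E\bigl[(1-2i\xi\theta)^{1/2}e^{i\xi X^2}\mid Y=y\bigr]=\exp\left(\frac{i\xi-2\xi^2\theta}{1+4\xi^2\theta^2}\,y^2\right).$$

If $\xi/(1+4\xi^2\theta^2)=\pi/a$, the right-hand side is real on Λ. The imaginary part of the integrand is then a bounded estimating function with mean zero for every $G$. Such a ξ exists exactly when $\theta\le a/(4\pi)$.

We will see that no estimator maintains the $\sqrt n$ rate beyond this variance. The arithmetic of the example plays no part in this, and only the following is needed.

**Condition C1.** For some positive constants $a,c_1,c_2$:

(i) $y_j/\sqrt{|j|}\to\pm\sqrt a$ as $j\to\pm\infty$.

(ii) $c_1\le (y_{j+1}-y_j)\sqrt{1+|j|}\le c_2$ for every $j$.

Translating or reflecting Λ, or shifting its index, preserves C1 and the value of $a$.

### 1.1. The exponent

For $r>0$, let $K_r=\{e^{-s}:s\in\mathbb C,\ |s-r|\le r\}$. This is a subset of the closed unit disc which touches the circle only at 1. For planar Brownian motion started at the origin, define

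$$\omega(r)=\Pr\{\text{the path hits }K_r\text{ before the unit circle}\}.\tag{1}$$

If $r\ge\pi$, then $K_r$ surrounds the origin and $\omega(r)=1$. If $r<\pi$, a channel along the negative axis remains open and $0<\omega(r)<1$. The function ω is nondecreasing and continuous (Lemma 9), and $\omega(r)\sim r$ as $r\to0$ (Section 5).

Fix a compact interval $\Theta\subset(0,\infty)$ and an $M$ such that $[-M,M]$ meets Λ. Let $\mathscr G_M$ be the distributions on Λ with $G[-M,M]\ge1/2$. This restriction keeps the mass from escaping to infinity, where Λ resembles a continuum. For $\theta_0\in\Theta$ with $\theta_0>\min\Theta$, put

$$R_n(\theta_0)=\inf_{\hat\theta}\ \sup\bigl\{E_{\theta,G}|\hat\theta-\theta|:\theta\in\Theta,\ \theta\le\theta_0,\ G\in\mathscr G_M\bigr\}.$$

The main result, Theorem 8, states that under C1

$$R_n(\theta_0)=n^{-\omega_0/2+o(1)},\qquad\text{where }\omega_0=\omega\left(\frac a{4\theta_0}\right),\tag{2}$$

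and that $R_n(\theta_0)\asymp n^{-1/2}$ if $\theta_0<a/(4\pi)$. Thus a single support produces every exponent in $(0,1/2]$ as the variance changes. We do not determine the factor $n^{o(1)}$, and we treat only the normal family.

### 1.2. Earlier work

The use of completeness to compute information in mixtures comes from van der Vaart (1988) and Ishwaran (1999). Rates for the normal variance are known under other constraints on $G$. They are logarithmic in semiparametric deconvolution [Butucea and Matias (2005)] and for bounded means [Kotekal (2024)], and polynomial for a bounded number of atoms [Wu and Yang (2020)]. For compactly supported $G$ with an isolated atom in a known window, Nguyen, Le, Bariletto and Ho (2026) obtain upper and lower bounds of the form $\exp(-c\log n/\log\log n)$. None of these results determines the rate for an infinite support without limit points.

Square-root sequences are known to be critical for the completeness of Gaussian systems; see Zalik (1978) and Ascensi, Lyubarskii and Seip (2009). For the exact sequence $\pm\sqrt{aj}$, the uniqueness statement behind our threshold is Carlson's theorem [Boas (1954), Chapter 9]. The rate (2) requires a stable version of that theorem, with the best exponent and for perturbed nodes. This is supplied by Lemmas 1 and 6.

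The idea of obtaining a minimax exponent from an extremal problem for analytic functions appears in Polyanskiy, Suresh and Wu (2017), who found a transition away from the parametric rate in population recovery. The reduction to a modulus of continuity follows Le Cam (1973) and Donoho and Liu (1991).

Section 2 treats information, Section 3 the lower bound and Section 4 the upper bound. Section 5 gives examples, and the lemmas are proved in the Appendix.

## 2. Zero information

Write $P_0=P_{\theta_0,G_0}$, with density $f_0$, and use linear functional notation for integrals. Let $L_0^2$ denote the square integrable functions with mean zero. The scores for θ and for a direction $h\in L_0^2(G_0)$ are

$$\rho=\frac1{f_0}\int\frac{\partial\varphi_{\theta_0}}{\partial\theta}(\cdot-y)\,dG_0(y),\qquad Ah=\frac1{f_0}\int h(y)\varphi_{\theta_0}(\cdot-y)\,dG_0(y).$$

Both belong to $L_0^2(P_0)$. The effective information is $I_0=\inf_hP_0(\rho+Ah)^2$.

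Throughout, $z=x+it$ is a complex variable, and $c,C$ are positive constants that may change from line to line. For $\psi\in L^2(P_0)$ and $\theta<2\theta_0$, the function $T(z)=\int\psi(v)\varphi_\theta(v-z)\,dv$ is entire. By the Cauchy–Schwarz inequality,

$$|T(x+it)|^2\le P_0|\psi|^2\;e^{t^2/\theta}\int\frac{\varphi_\theta(v-x)^2}{f_0(v)}\,dv.\tag{3}$$

When $\theta=\theta_0$, Fubini's theorem and the heat equation give

$$P_0(\psi Ah)=G_0(hT),\qquad P_0(\psi\rho)=\tfrac12G_0T''.\tag{4}$$

Information therefore depends on whether $T$ can vanish on Λ while $T''$ has nonzero mean. The rate will depend on how large $T''$ can be when $T$ is merely small on Λ.

**Lemma 1.** *Assume C1. Let $\beta>0$ and $\omega(a\beta/2)<w<1$. There is a $C$ such that each entire $T$ with $|T(x+it)|\le e^{\beta t^2}$ satisfies*

$$\sup_{x\in\mathbb R,\ |t|\le2}|T(x+it)|\le C\Bigl(\sup_\Lambda|T|\Bigr)^{1-w}.$$

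**Lemma 2.** *Assume C1. There is an entire function Π with a simple zero at each point of Λ, such that $\Pi(z)=O(e^{\gamma|z|^2})$ for every $\gamma>\pi/a$.*

The next lemma recovers ψ from $T$. The formula is a familiar one in measurement error models; see Stefanski (1989).

**Lemma 3.** *Let $T$ be entire with $|T(x+it)|\le B\exp(\alpha x^2+\beta t^2)$, where $|\alpha|<1/(2\theta_0)$ and $0\le\beta<1/(2\theta_0)$. For $\theta\le\theta_0$, put $\psi(x)=E\,T(x+i\sqrt\theta Z)$. Then*

$$E\,\psi(y+\sqrt\theta Z)=T(y),\qquad|\psi(x)|\le CB\exp\left(\frac{\alpha x^2}{1+2\theta\alpha}\right).$$

*If $\alpha<0$, then also $\int|\psi'|\le CB$. Here $C$ depends only on $\alpha,\beta,\theta_0$.*

**Theorem 4.** *Assume C1, and let $G_0$ have support exactly Λ. Suppose that $-y^{-2}\log G_0\{y\}\to b\in[0,\infty]$ as $|y|\to\infty$ in Λ. Then $I_0=0$ if*

$$\frac a{\theta_0}+\frac a{\theta_0+1/b}<4\pi,\tag{5}$$

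*and $I_0>0$ if the opposite strict inequality holds. Without any assumption on the decay of the weights, $I_0=0$ if $\theta_0>a/(2\pi)$ and $I_0>0$ if $\theta_0<a/(4\pi)$.*

**Proof.** Put $\alpha_0=1/(2\theta_0+2/b)$ and $\beta_0=1/(2\theta_0)$, so that (5) reads $a(\alpha_0+\beta_0)/2<\pi$.

Assume (5), and let $\psi\in L_0^2(P_0)$ be orthogonal to every $Ah$. Then $T\in L_0^2(G_0)$, and taking $h=T$ in (4) shows that $T=0$ on Λ.

We have $f_0(v)\ge ce^{-kv^2}$ for each $k>1/(2\theta_0+1/b)$. To see this, keep only the atom nearest to $v/(1+2\theta_0b)$, or one fixed atom if $b=\infty$. For $k<1/\theta_0$, the integral in (3) is then at most $C\exp(kx^2/(1-k\theta_0))$. Hence, for each $\alpha>\alpha_0$,

$$|T(z)e^{-\alpha z^2}|\le C\exp((\alpha+\beta_0)t^2).$$

With α close to $\alpha_0$, Lemma 1 forces $T\equiv0$. Completeness of the normal location family gives $\psi=0$. The range of $A$ is therefore dense, and $I_0=0$.

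Under the opposite inequality, choose $\pi/a<\gamma<(\alpha_0+\beta_0)/2$ in Lemma 2, and set

$$T_\xi(z)=\Pi(z)\exp\bigl((\alpha_0-\beta_0)z^2/2+i\xi z\bigr),\qquad\xi\in\mathbb R.\tag{6}$$

Lemma 3 applies with $\theta=\theta_0$, some $\alpha<\alpha_0$ and some $\beta<\beta_0$. It gives a function $\psi_\xi$ with

$$P_0|\psi_\xi|^2\le C\,G_0\exp\bigl(2\alpha Y^2/(1-2\theta_0\alpha)\bigr).$$

This is finite because $2\alpha/(1-2\theta_0\alpha)<b$. By (4), $\psi_\xi$ is orthogonal to the range of $A$, and

$$2P_0(\psi_\xi\rho)=G_0T_\xi''=G_0\bigl[(T_0''+2i\xi T_0')e^{i\xi Y}\bigr].\tag{7}$$

Both $T_0'$ and $T_0''$ are $G_0$-integrable, since $\alpha<b$. If (7) vanished for every ξ, then $G_0[T_0'e^{i\xi Y}]$ would tend to zero as $\xi\to\infty$. But its mean square modulus over long intervals tends to $\sum_y|T_0'(y)|^2G_0\{y\}^2>0$. So ρ is outside the closed range of $A$, and $I_0>0$.

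For arbitrary weights, the first argument is valid with $b=\infty$ and the second with $b=0$. □

## 3. Slower than $\sqrt n$ estimation

Ishwaran (1999) constructs paths $(\theta_0+\tau,G_\tau)$ whose chi-squared distance from $P_0$ is at most $\varepsilon\tau^2$. The next theorem improves the power of τ, in both directions. Theorem 7 will show that the limiting power $2/\omega_0$ is best possible.

**Theorem 5.** *Assume C1, let $\theta_0>a/(4\pi)$, and let $G_0\{y\}\asymp e^{-|y|}$ on Λ. Let $\omega_0<w<1$. For all small $\tau\ne0$ there is a distribution $G_\tau$ on Λ such that*

$$\sup_\Lambda\left|\frac{dG_\tau}{dG_0}-1\right|\le\frac1{\log(1/|\tau|)}\qquad\text{and}\qquad P_0\left(\frac{f_\tau}{f_0}-1\right)^2\le|\tau|^{2/w},$$

*where $f_\tau$ is the density of $P_{\theta_0+\tau,G_\tau}$.*

**Proof.** Fix $\omega_0<w_1<w_2<w$. Choose $\beta>1/(2\theta_0)$ and $\eta>0$ with $\omega(a(\beta+\eta)/2)<w_1$.

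Take any real ψ with $P_0\psi^2\le1$, and put

$$T(z)=\int\psi(v)\varphi_{\theta_0+\tau}(v-z)\,dv-m,$$

where the constant $m$ makes $G_0T=0$. The gaps of Λ are bounded, so $f_0(v)\ge ce^{-|v|}$. By (3), uniformly in ψ and small τ, we have $|m|\le C$ and

$$|T(x+it)|\le C\exp(|x|/2+\beta t^2).\tag{8}$$

Let $\varepsilon=G_0|T|$, so that $|T(y)|\le C\varepsilon e^{|y|}$ on Λ. For a fixed $y\in\Lambda$, the function $T(z)\exp(-|y|-\eta(z-y)^2)$ is bounded by $Ce^{(\beta+\eta)t^2}$ everywhere and by $C\varepsilon$ on Λ. These constants do not depend on $y$. Lemma 1 gives

$$|T(z)|\le C\varepsilon^{1-w_1}e^{|y|}\qquad\text{for }|z-y|\le2.$$

Take a weighted geometric mean with (8), and use Cauchy's estimate. For some $\lambda<1$,

$$|T''(z)|\le C\varepsilon^{1-w_2}e^{\lambda|y|}\qquad\text{for }|z-y|\le1.\tag{9}$$

Let σ be a real or imaginary number with $\sigma^2=-\tau$. Since $E\varphi_{\theta_0+\tau}(v-\sigma Z)=\varphi_{\theta_0}(v)$, we have $P_0\psi-m=G_0E\,T(Y+\sigma Z)$. On $\{|\sigma Z|\le1\}$ use Taylor's formula and (9); the linear term has mean zero. On the complement use (8). As $G_0T=0$, the result is

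$$|P_0\psi-m|\le C|\tau|\varepsilon^{1-w_2}+Ce^{-c/|\tau|}.$$

Put $\kappa=1/\log(1/|\tau|)$ and $\mathscr H=\{h:G_0h=0,\ |h|\le\kappa\}$. For $h\in\mathscr H$, let $f^h$ be the mixture density with variance $\theta_0+\tau$ and mixing distribution $(1+h)G_0$. The choice

$$h=-\tfrac12\kappa(\operatorname{sgn}T-G_0\operatorname{sgn}T)$$

belongs to $\mathscr H$ and gives $\int\psi f^h=m-\kappa\varepsilon/2$. Therefore

$$\inf_{h\in\mathscr H}P_0\left[\psi\left(\frac{f^h}{f_0}-1\right)\right]\le-\frac{\kappa\varepsilon}2+C|\tau|\varepsilon^{1-w_2}+Ce^{-c/|\tau|}\le C\left(\frac{|\tau|}\kappa\right)^{1/w_2},\tag{10}$$

where the last step maximizes over $\varepsilon\ge0$.

The functions $f^h/f_0-1$ form a convex set. They belong to $L^2(P_0)$, because $\varphi_{\theta_0+\tau}(\cdot-y)/f_0$ has norm at most $Ce^{|y|/2}$. Let $g$ be the element of least norm in the closure of this set. If $g\ne0$ and $\psi=g/\|g\|$, the left-hand side of (10) equals $\|g\|$. Thus $\|g\|=o(|\tau|^{1/w})$, and some $h\in\mathscr H$ gives the required $G_\tau$. □

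## 4. Identification and estimation

The upper bound rests on functions that single out one atom at the smallest possible cost in growth.

**Lemma 6.** *Assume C1 with $y_0=0$. Let $0<a\beta/2<\pi$, $0<w<\omega(a\beta/2)$ and $D>0$. There are entire functions $U_N$, indexed by real $N\to\infty$, such that $U_N(0)=1$ and, uniformly:*

(i) $|U_N(y_j)|\le e^{-wN+o(N)}$ *for* $0<|j|\le DN$.

(ii) $|U_N(x+it)|\le\exp((1-w)N+o(N)+\beta t^2)$.

(iii) $|U_N(x+it)|\le e^{o(N)}$ *for* $|t|\le2$.

Let $d$ denote the Kolmogorov distance between distributions.

**Theorem 7.** *Assume C1 and let $\theta_0\in\Theta$. Let $0<w<\omega_0$, or let $w=1$ if $\theta_0<a/(4\pi)$. There is a $c>0$ such that*

$$d(P_{\theta,G},P_{\theta',G'})\ge c\,|\theta-\theta'|^{1/w}$$

*for all $G,G'\in\mathscr G_M$ and all $\theta,\theta'\in\Theta$ with $\min(\theta,\theta')\le\theta_0$.*

**Proof.** Take $\theta'=\theta+\tau$ with $\tau>0$, and write $d$ for the distance in question. Let $\overline{\mathscr G}$ be the subprobability measures on Λ giving mass at least $1/2$ to $[-M,M]$. This set is compact under pointwise convergence of weights.

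If $d\to0$ along a sequence with τ bounded away from zero, a subsequential limit gives $G*\varphi_\theta=G'*\varphi_{\theta+\tau}$ with $G,G'\in\overline{\mathscr G}$ and $\tau>0$. By Fourier transformation, the nonzero discrete measure $G$ would have density $G'*\varphi_\tau$, which is impossible. It is therefore enough to treat small τ.

Let $T$ satisfy Lemma 3 with $\alpha<0$. For the corresponding ψ,

$$P_{\theta',G'}\psi-P_{\theta,G}\psi=G'E\,T(Y+\sqrt\tau Z)-GT.$$

Integrate by parts on the left and use Taylor's formula on the right:

$$CBd\ \ge\ \frac\tau2|G'T''|-2\sup_\Lambda|T|-\frac{\tau^2}8\sup_{\mathbb R}|T^{(4)}|.\tag{11}$$

Suppose first that $\theta_0<a/(4\pi)$. Use the functions (6) with $\alpha_0=0$, which vanish on Λ. The argument after (7) shows that each $G'\in\overline{\mathscr G}$ has a ξ with $G'T_\xi''\ne0$. The map $G'\mapsto G'T_\xi''$ is continuous, since $T_\xi''(x)\to0$ as $|x|\to\infty$. By compactness, there is a finite set of ξ over which $\max_\xi|G'T_\xi''|\ge c$ for all $G'$. Now (11) gives $d\ge c\tau$.

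Next let $w<\omega_0$. The set $\Lambda\cap[-M,M]$ is finite, so $G'$ gives mass at least $c$ to one of its points. We may treat these points one at a time, and translate and reindex so that the point is $y_0=0$.

Choose $\beta<1/(2\theta_0)$ with $a\beta/2<\pi$ and $\omega(a\beta/2)>w$. Choose $0<\eta<\min(w,\beta)$ with $\beta+5\eta<1/(2\theta_0)$, and let $D=4/(a\eta)$. Let $U=U_N$ be given by Lemma 6. Apply that lemma again, with $(\eta,\eta N,D/\eta)$ in place of $(\beta,N,D)$ and any admissible exponent. This gives a $V$ which satisfies (iii) and

$$V(0)=1,\qquad|V(y_j)|\le e^{-cN}\ \ (0<|j|\le DN),\qquad|V(x+it)|\le e^{\eta N+o(N)+\eta t^2}.$$

Set

$$T(z)=z^2e^{-2\eta z^2}U(z)V(z)^2.$$

Then $|T(x+it)|\le B\exp(-\eta x^2+(\beta+5\eta)t^2)$, with $B=e^{(1-w+2\eta)N+o(N)}$.

By (iii) and Cauchy's estimate, $|T^{(k)}(x)|\le e^{o(N)-\eta x^2/2}$ for $k\le4$. In particular, $|T|$ and $|T''|$ are at most $e^{-N}$ at the atoms with $|j|>DN$. At the other nonzero atoms, every term in the Leibniz expansion of $T''$ contains an undifferentiated $U$ or $V$, and its remaining factors are at most $e^{o(N)}$. Hence

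$$\sup_\Lambda|T|\le e^{-wN+o(N)},\qquad T''(0)=2,\qquad\sup_{\Lambda\setminus\{0\}}|T''|\to0.$$

Define $N$ by $\tau=e^{-(w-\eta)N}$. For small τ the right-hand side of (11) is at least $c\tau$, so

$$d\ge e^{-(1+\eta)N-o(N)}\ge\tau^{(1+2\eta)/(w-\eta)}.$$

This proves the claim, because $w$ can be taken arbitrarily close to $\omega_0$ and η arbitrarily small. □

Let $\mathbb P_n$ be the empirical distribution. Following Wolfowitz (1957), let $(\hat\theta_n,\hat G_n)$ minimize $d(\mathbb P_n,P_{\theta,G})$ over $\Theta\times\mathscr G_M$ to within $1/n$. For measurability, take the first such point in a fixed countable dense set. The estimator does not depend on $\theta_0$.

**Theorem 8.** *Assume C1, and let $\theta_0\in\Theta$ with $\theta_0>\min\Theta$. Then*

$$R_n(\theta_0)=n^{-\omega_0/2+o(1)},\qquad\omega_0=\omega(a/(4\theta_0)).$$

*If $\theta_0<a/(4\pi)$, then $R_n(\theta_0)\asymp n^{-1/2}$. The estimator $\hat\theta_n$ attains these rates for every such $\theta_0$.*

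**Proof.** The fitted distribution is within $2d(\mathbb P_n,P_{\theta,G})+1/n$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr\{\sqrt n\,d(\mathbb P_n,P)>s\}\le Ce^{-2s^2}$ for every sampling distribution $P$. Together with Theorem 7, it bounds the maximal risk by $Cn^{-w/2}$ for each $w$ allowed there.

The submodel in which $G$ is a fixed point mass gives $R_n(\theta_0)\ge cn^{-1/2}$. This completes the case $\theta_0\le a/(4\pi)$.

Otherwise, choose $G_0$ as in Theorem 5 with $G_0[-M,M]>1/2$. Let $\omega_0<w<w'<1$ and $\tau=-n^{-w'/2}$. For large $n$, both $(\theta_0,G_0)$ and $(\theta_0+\tau,G_\tau)$ belong to the parameter set, and their chi-squared distance is $o(1/n)$. The total variation distance between the $n$-fold products tends to zero. The two-point bound then gives $R_n(\theta_0)\ge cn^{-w'/2}$. Let $w'\downarrow\omega_0$. □

## 5. Examples

**Example (Large variance).** As $r\to0$, we have $\omega(r)=r+O(r^3)$. The exponent in (2) is therefore asymptotic to $a/(8\theta_0)$ as $a/\theta_0\to0$.

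To see this, write $q=e^{-s}$ and consider the harmonic function

$$H(q)=r\operatorname{Re}\frac{1+q}{1-q}=r\operatorname{Re}\coth(s/2).$$

Near $s=0$ it equals $\operatorname{Re}(2r/s)+O(r|s|)$. The first term equals 1 on $|s-r|=r$ and is smaller outside that circle. So $H$ is bounded on the part of the unit disc outside $K_r$. Apart from the point 1, it vanishes on the unit circle and equals $1+O(r^2)$ on $\partial K_r$. Hence $r=H(0)=(1+O(r^2))\omega(r)$.

**Example (Power supports).** Let $\Lambda=\{\pm j^p:j\ge0\}$. If $p>1/2$, then $R_n(\theta_0)\asymp n^{-1/2}$ for every $\theta_0$. If $0<p<1/2$, no polynomial rate is attainable.

For $p>1/2$, the gaps between the squares $j^{2p}$ tend to infinity. Given any $a$, replace the nearest point of the grid $\{ak\}$ by $j^{2p}$ for each large $j$, and add the finitely many remaining squares. The signed square roots form a superset of Λ satisfying C1. Take $a>4\pi\theta_0$ in Theorem 8.

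For $p<1/2$, the same gaps tend to zero. Keep the atom 0 and, for each large $k$, the two atoms whose square is nearest to $ak$. This subset of Λ satisfies C1. Apply the lower bound of Theorem 8 and let $a\to0$.

## APPENDIX

We will use the following consequence of the three lines theorem, applied on the strips $0\le\pm t\le\sqrt N$. If $T$ is entire, $|T(x+it)|\le e^{CN+\beta t^2}$, and $\sup_{\mathbb R}|T|\le m$ with $m\ge e^{-N}$, then

$$|T(x+it)|\le m\,e^{O(\sqrt N)}\qquad\text{for }|t|\le2.\tag{12}$$

Fix $0<r<\pi$. For small $\delta\ne0$ of either sign, let

$$K(\delta)=\{e^{-s}:|s-r|\le r+\delta\},\qquad\mathbb D(\delta)=\{q:|q|<\max(1,e^{3\delta})\}.$$

Then $K(\delta)$ is a smooth closed Jordan domain in $\mathbb D(\delta)\setminus(-\infty,0]$. Let $u_\delta$ be the continuous function that equals 1 on $K(\delta)$, vanishes on $\partial\mathbb D(\delta)$ and is harmonic in between. It is superharmonic in $\mathbb D(\delta)$. Powers $q^\zeta$ always use the principal branch.

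**Lemma 9.** *We have $u_\delta(0)\to\omega(r)$ as $\delta\to0$, and ω is continuous on $(0,\infty)$. Moreover, $u_\delta\le u_\delta(0)$ on the negative radius of $\mathbb D(\delta)$.*

**Proof.** The number $u_\delta(0)$ is the probability of hitting $K(\delta)$ before leaving $\mathbb D(\delta)$. As $\delta\uparrow0$, these events increase to the event of hitting the interior of $K_r$ before the unit circle. As $\delta\downarrow0$, they decrease to the event of hitting $K_r$ by the time of exit from the closed unit disc. Brownian motion almost surely crosses a smooth curve immediately upon touching it, and it avoids the point 1. Both limits therefore have probability $\omega(r)$.

Continuity on $(0,\pi)$ follows from $K(-2\delta)\subset K_{r-\delta}$ and $K_{r+\delta}\subset K(2\delta)$ for $\delta>0$. Continuity at π holds because $\bigcup_{r<\pi}K_r$ contains all but one point of the circle $|q|=e^{-\pi}$.

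For the last claim, let $q_0\in\mathbb D(\delta)$ with $|q_0|=s$ and $q_0\ne-s$. Let $q\mapsto q^*$ be the reflection exchanging $q_0$ and $-s$. Its axis passes through 0, and the open half-plane containing $q_0$ also contains the positive axis. For $q$ in that half-plane, $|\arg q|\le|\arg q^*|$.

Each nonempty circular section of $K(\delta)$ is an arc centered on the positive axis. So, for these $q$, $q^*\in K(\delta)$ implies $q\in K(\delta)$. On the corresponding half-disc, $u_\delta(q)-u_\delta(q^*)$ is thus nonnegative on $K(\delta)$, harmonic elsewhere and zero on the boundary. The maximum principle gives $u_\delta(-s)\le u_\delta(q_0)$. Averaging over $q_0$ and using superharmonicity gives $u_\delta(-s)\le u_\delta(0)$. □

The next lemma moves approximate zeros from one sequence to another.

**Lemma 10.** *Let $\{y_j\}$ and $\{y_j'\}$ satisfy C1 with the same $a$. There are numbers $L_J=e^{o(J)}$ with the following property for large $J$. Let $S\subset\{-J,\dots,J\}$ be nonempty, let $T$ be entire, and put $\varepsilon=\max_{j\in S}|T(y_j)|$. Let Ω be the union of the open discs of radius $1/J$ about $y_j$ and $y_j'$, $j\in S$. Then there is an entire $\widetilde T$ with $|\widetilde T(y_j')|\le L_J\varepsilon$ for $j\in S$, and*

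$$|\widetilde T(z)|\le L_J(|T(z)|+\varepsilon),\qquad|T(z)|\le L_J(|\widetilde T(z)|+\varepsilon)\qquad(z\notin\Omega).\tag{13}$$

*For $z\in\Omega$, (13) holds with each right-hand side maximized over the disc of radius $4/J$ about $z$.*

**Proof.** Put $Q(z)=\prod_{j\in S}(z-y_j')/(z-y_j)$. For $|j|\le J$, each sequence has spacing at least $c/\sqrt J$, and $\max|y_j-y_j'|=\eta_J\sqrt J$ with $\eta_J\to0$.

For $z\notin\Omega$, the smallest of the distances $|z-y_j|$ is at least $1/J$, and the $(k+1)$st smallest is at least $ck/(2\sqrt J)$. Since $\log(1+s)\le\sqrt s$,

$$\log|Q(z)|\le\log(1+\eta_JJ^{3/2})+\sum_{k=1}^{2J}\sqrt{C\eta_JJ/k}=o(J).$$

By symmetry the same bound holds for $1/Q$.

For large $J$, a component of Ω contains at most one disc from each sequence, so its diameter is at most $4/J$. Integrating around the components shows that the residues of $Q(z)$ and of $Q(z)/(z-y_k')$, $k\in S$, are all at most $e^{o(J)}$ in modulus. These functions have only simple poles, located among the $y_j$. Define the entire function

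$$\widetilde T(z)=T(z)Q(z)-\sum_{j\in S}\frac{T(y_j)\operatorname{Res}_{y_j}Q}{z-y_j}.$$

The preceding bounds give (13), and the maximum principle extends it to Ω as stated. Cauchy's formula on a large circle gives

$$\widetilde T(y_k')=\sum_{j\in S}T(y_j)\operatorname{Res}_{z=y_j}\frac{Q(z)}{z-y_k'},$$

which proves the remaining bound. □

**Proof of Lemma 1.** Put $r=a\beta/2$, which is less than π by hypothesis. Since $w\in(\omega(r),1)$ is arbitrary, (12) reduces the lemma to the implication

$$\sup_\Lambda|T|\le e^{-N}\quad\Longrightarrow\quad\sup_{\mathbb R}|T|\le e^{-(1-w)N+o(N)},\tag{14}$$

uniformly in $T$ as $N\to\infty$.

*Distant points.* Let $x\ge D\sqrt N$, with $D$ to be chosen; negative $x$ are treated in the same way. By C1, the gaps of Λ meeting $[x,\infty)$ have length at most $\Delta=C/(D\sqrt N)$, with $C$ independent of $D$. Let $m=\lfloor wN/2\rfloor$, and choose nodes

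$$v_k\in\Lambda\cap[x+(2k-1)\Delta,\ x+2k\Delta],\qquad1\le k\le m.$$

Then $|x-v_k|\le2k\Delta$ and $|v_k-v_l|\ge|k-l|\Delta$. The $k$th Lagrange basis polynomial is therefore at most $2^{m-1}\binom mk$ in modulus at $x$.

Cauchy's estimate with radius $\sqrt m$ gives $\sup_{\mathbb R}|T^{(m)}|\le(e^\beta\sqrt m)^m$. The interpolation error is at most $\sup|T^{(m)}|\prod_k|x-v_k|/m!$. Thus

$$|T(x)|\le4^me^{-N}+(2\Delta e^\beta\sqrt m)^m\le e^{-(1-w)N}+(2Ce^\beta/D)^m.$$

Fix $D$ so large that the last term is eventually below $e^{-N}$.

*Central points.* By Lemma 9, we can fix a small $\delta>0$ with

$$u_\delta(0)+4\delta D^2/a<w.\tag{15}$$

Apply Lemma 10 with $J=\lceil N/\delta\rceil$, $S=\{-J,\dots,J\}$ and $y_k'=-y_{-k-1}'=\sqrt{a(k+1/2)}$ for $k\ge0$. Write

$$\widetilde T(z)=F_1(\zeta)+zF_2(\zeta),\qquad\zeta=z^2/a-1/2,$$

with $F_1,F_2$ entire, and let $F$ be either of them. Since $\beta t^2\le r(|\zeta|-\operatorname{Re}\zeta)$,

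$$|F(\zeta)|\le\exp\bigl(o(N)+r(|\zeta|-\operatorname{Re}\zeta)\bigr),\qquad|F(k)|\le e^{-N+o(N)+\delta k}\quad(k=0,1,\dots).\tag{16}$$

The second bound follows from Lemma 10 for $k<J$, and from the first bound for $k\ge J$.

We use the Borel–Pólya representation [Boas (1954), Chapter 5]. An entire function bounded by $Be^{r|\zeta|}$ equals $(2\pi i)^{-1}\oint_{|v|=r'}e^{v\zeta}\gamma(v)\,dv$ for each $r'>r$, where its Borel transform satisfies $|\gamma(v)|\le B/(|v|-r)$. Apply this to $e^{r\zeta}F(\zeta)$ with $r'=r+\delta/2$, and substitute $p=e^{v-r}$. We obtain

$$F(\zeta)=\int p^\zeta\,d\mu(p),$$

where μ is a complex measure on $\partial K(\delta/2)$ of total variation at most $e^{o(N)}$.

Let $g(q)=\int(q-p)^{-1}d\mu(p)$. On $\partial K(\delta)$ we have $|g|\le e^{o(N)}$. On $|q|=e^{3\delta}$ we have $g(q)=\sum_{k\ge0}F(k)q^{-k-1}$, so $|g|\le e^{-N+o(N)}$ by (16). Between these curves, the maximum principle gives

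$$\log|g|\le-(1-u_\delta)N+o(N).$$

Let Γ be the boundary of $\mathbb D(\delta)$ slit along its negative radius. For real $\zeta\ge-1/2$, Cauchy's formula gives $F(\zeta)=(2\pi i)^{-1}\int_\Gamma q^\zeta g(q)\,dq$. Lemma 9 shows that $u_\delta\le u_\delta(0)$ on Γ. Hence

$$|F(\zeta)|\le\exp\bigl(-(1-u_\delta(0))N+o(N)+3\delta\zeta\bigr).$$

It follows that $|\widetilde T(z)e^{-4\delta z^2/a}|\le e^{-(1-u_\delta(0))N+o(N)}$ on the real line. By (12), the same holds for $|t|\le2$. Return to $T$ by Lemma 10, and use (15). This proves (14) for $|x|\le D\sqrt N$. □

**Proof of Lemma 2.** This is a classical canonical product estimate. After a translation, assume $0\notin\Lambda$. Put

$$W(v)=(1-v)(1-iv)e^{(1+i)v},\qquad\Pi(z)=\prod_jW(z/y_j).$$

The product converges, since $W(v)=1+O(v^3)$ and $\sum|y_j|^{-3}<\infty$. Its zeros on Λ are simple.

Take any $s_k\to\infty$ and $v_k\to v$ with $|v_k|=1$. Let $\nu_k$ give mass $s_k^{-2}$ to each point $y_j/s_k$. Then

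$$s_k^{-2}\log|\Pi(s_kv_k)|=\int\log|W(v_k/s)|\,d\nu_k(s).$$

By C1, $\nu_k$ converges vaguely to $(2|s|/a)\,ds$, and $\nu_k[-s,s]\le Cs^2$ for all $s>0$. The integrand is at most $C\min(|s|^{-1},|s|^{-3})$. So the ranges $|s|<\eta$ and $|s|>1/\eta$ contribute at most $C\eta$. On the remaining range use upper semicontinuity, and then let $\eta\to0$. As $W(v)W(-v)=1-v^4$, the upper limit is at most

$$\frac2a\int_0^\infty s\log|1-v^4s^{-4}|\,ds=\frac\pi a|\operatorname{Im}v^2|\le\frac\pi a.\qquad\square$$

**Proof of Lemma 3.** For an independent copy $Z'$ of $Z$, the variable $Z'+iZ$ is rotation invariant. The mean value property gives $E\,T(y+\sqrt\theta(Z'+iZ))=T(y)$, and the growth bound ensures absolute convergence. This is the first claim.

Next,

$$\psi(x)=\frac1{i\sqrt{2\pi\theta}}\int_{\operatorname{Re}z=x}T(z)e^{(z-x)^2/(2\theta)}\,dz.$$

Move the line to $\operatorname{Re}z=x/(1+2\theta\alpha)$ and take absolute values to obtain the second claim.

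If $\alpha<0$, Cauchy's estimate gives $|T'(x+it)|\le CB\exp(\alpha x^2/2+\beta(|t|+1)^2)$. Hence $|\psi'(x)|\le CBe^{\alpha x^2/2}$, uniformly for $\theta\le\theta_0$. □

**Proof of Lemma 6.** Put $r=a\beta/2$. By Lemma 9, fix $\delta<0$ such that $u=u_\delta$ has $u(0)>w$.

The function $u$ is continuous and superharmonic in the unit disc, harmonic off $K(\delta)$, and zero on the circle. By the Riesz representation [Ransford (1995), Section 4.5], it is a Green potential:

$$u(q)=\int\log\left|\frac{1-\bar pq}{q-p}\right|d\nu(p),$$

for a finite positive measure ν on $K(\delta)$. Choose finite lists of points $p_{k,N}\in K(\delta)$ whose counting measures, divided by $N$, converge weakly to ν. Put

$$g_N(q)=\prod_k\frac{1-\bar p_{k,N}\,q}{q-p_{k,N}}.$$

Then $|g_N|=1$ on the unit circle. Also $N^{-1}\log|g_N|\to u$ uniformly on $\partial K(\delta/2)$ and on $[-1,0]$, since both sets are disjoint from $K(\delta)$. The entire function

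$$F(\zeta)=\frac1{2\pi i}\int_{\partial K(\delta/2)}g_N(q)q^{\zeta-1}\,dq$$

therefore satisfies $|F(\zeta)|\le\exp(N+o(N)+r(|\zeta|-\operatorname{Re}\zeta))$.

For a positive integer $k$, move the contour to the unit circle to get $|F(k)|\le1$. For $\zeta=0$ the same move crosses the pole at the origin, so $|F(0)+g_N(0)|\le1$. Hence $|F(0)|=e^{u(0)N+o(N)}$.

For real $\zeta>0$, move the contour to the boundary of the slit unit disc. By Lemma 9,

$$|F(\zeta)|\le1+\frac{|\sin\pi\zeta|}\pi\int_0^1|g_N(-s)|s^{\zeta-1}\,ds\le e^{u(0)N+o(N)},$$

uniformly in ζ.

The function $T(z)=F(z^2/a)/F(0)$ thus equals 1 at zero, satisfies (ii), and is at most $e^{-wN+o(N)}$ in modulus at the points $\pm\sqrt{ak}$, $k\ge1$. It satisfies (iii) by the last display and (12).

Apply Lemma 10 to pass from the sequence $\operatorname{sgn}(j)\sqrt{a|j|}$ to Λ, with $J=\lceil DN\rceil$ and $S=\{j:0<|j|\le J\}$. The resulting $\widetilde T$ satisfies (i)–(iii). For large $N$ the origin lies outside Ω, so (13) gives

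$$|\widetilde T(0)|\ge L_J^{-1}-e^{-wN+o(N)}=e^{-o(N)}.$$

Take $U_N=\widetilde T/\widetilde T(0)$. □
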